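# Communication in Federated Learning Without a Trusted Server: Acceleration Is Bit-Optimal for Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many bits the silos in federated learning (FL) must send in order to train a convex model. Under inter-silo record-level differential privacy (ISRL-DP), accelerated gradient methods reach excess risk $\alpha$ by exchanging about $1/\alpha$ vectors in $\mathbb R^d$. Matching lower bounds have been limited to algorithms that behave like gradient methods. For arbitrary protocols with a fixed number of silos, the best lower bound we know of, with or without privacy, has order $d\log(1/\alpha)$ and goes back to Tsitsiklis and Luo (1987). That is only the cost of writing down the answer.

We prove that every randomized, fully interactive protocol needs $\Omega(d/\alpha)$ bits for Lipschitz convex losses, $\Omega(d/\sqrt\alpha)$ bits for smooth convex losses, and $\Omega(d\sqrt\kappa)$ bits for losses with condition number $\kappa$. The bounds hold once $d$ exceeds a fixed polynomial in $1/\alpha$ or $\kappa$. They apply to two or more silos and do not assume privacy. For Lipschitz or smooth convex empirical risk and a fixed number of silos, an ISRL-DP algorithm matches them up to one logarithm. Consequently, heterogeneous data, which does not change the optimal private risk, polynomially increases the communication needed to attain it. The proof establishes a subordination identity, familiar from free probability, for independent random subspaces that need not be rotation invariant.

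## 1 Introduction

In cross-silo FL, a few organizations, such as hospitals, train one model on data that each keeps locally. A patient may trust her own hospital and no one else. Lowy and Razaviyayn (2023) formalized this as *ISRL-DP*: everything a silo sends must be differentially private with respect to its records. They determined the optimal excess risk for empirical risk minimization (ERM) and for i.i.d. silos. Gao et al. (2024) showed that the i.i.d. rate remains attainable when the silos are heterogeneous.

Both works combine acceleration with Nesterov smoothing to save communication, and both end up sending about $1/\alpha$ vectors per silo. It has been unclear whether this cost belongs to the problem or to the method. A silo knows its entire empirical loss. It could send a sketch, a compressed Hessian, a synthetic data set, or a message with no geometric meaning at all. Oracle lower bounds do not constrain such messages.

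**Problem setup:** There are $N\ge2$ silos. Silo $i$ holds $n$ independent records drawn from $\mathcal D_i$. Given a loss $f$ and a domain $\mathcal W\subset\mathbb R^d$, the goal is to solve

$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1N\sum_{i=1}^N\mathbb E_{x\sim\mathcal D_i}f(w,x)\Big\}.\tag{1}$$

The *excess risk* of an output $\hat w$ is $\mathbb EF(\hat w)-\min_{\mathcal W}F$. In ERM, $\mathcal D_i$ is replaced by silo $i$'s empirical distribution. We study two questions.

> **Question 1.** How many bits must the silos send to reach excess risk $\alpha$, if the protocol is arbitrary?
>
> **Question 2.** Heterogeneity does not change the optimal ISRL-DP risk. Does it change the number of bits needed to attain that risk?

**Contributions:** Our main contribution is a lower bound (Theorem 2.2) that answers **Question 1**, up to a logarithm, for a fixed number of silos in high dimension. It places no restriction on local computation, on the form of the messages, or on the number of rounds.

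At accuracy $\alpha=d^{-1/64}$ it gives $\Omega(d^{1+1/64})$ bits. So no protocol solves two-party convex optimization with $d\cdot\mathrm{polylog}(d/\alpha)$ bits. To our knowledge, this possibility had been open since Tsitsiklis and Luo (1987).

Second, Section 3 answers **Question 2** affirmatively, with a polynomial separation. Table 1 summarizes the bounds, and Appendix A discusses related work.

| Loss class | Earlier lower bound, all protocols | Theorem 2.2 | Accelerated methods |
|---|---|---|---|
| Lipschitz, convex | $d\cdot\log$ | $\Omega(d/\alpha)$ | $\widetilde O(d/\alpha)$ |
| Smooth, convex | $d\cdot\log$ | $\Omega(d/\sqrt\alpha)$ | $\widetilde O(d/\sqrt\alpha)$ |
| Lipschitz, $\mu$-strongly convex | $d\cdot\log$ | $\Omega(d/\sqrt{\mu\alpha})$ | $\widetilde O(d/\sqrt{\mu\alpha})$ |
| Condition number $\kappa$ | $d\cdot\log$ | $\Omega(d\sqrt\kappa)$ | $\widetilde O(d\sqrt\kappa)$ |

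*Table 1: Total bits for $N=O(1)$, with unit Lipschitz constant, smoothness and diameter where applicable. Each bound $\Omega(d\Lambda)$ requires $d\ge\Lambda^{64}$.*

### 1.1 Preliminaries

**Definition 1.1 (Protocol and cost).** Silos write prefix-free binary messages on a board that all parties can read. The board and the public randomness determine who writes next. A message may be any measurable function of the board, the sender's data, and public or private randomness. The server computes $\hat w$ from the board. The *cost* is the expected number of bits written, maximized over data sets.

Messages from the server are free in this model. Lower bounds therefore carry over to the usual server-based model.

**Definition 1.2 (ISRL-DP).** A protocol is $(\epsilon_0,\delta_0)$-ISRL-DP if its transcripts $Z,Z'$ on any two data sets differing in one record satisfy $\mathbb P(Z\in E)\le e^{\epsilon_0}\mathbb P(Z'\in E)+\delta_0$ for every event $E$.

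**Notation and Assumptions:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use $h$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$ for differential entropy, mutual information and relative entropy. The letters $c,C$ denote positive absolute constants that may change between lines.

**Assumption 1.3.** $\mathcal W$ is closed and convex with diameter at most $D$. Each $f(\cdot,x)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathcal W$, where $\beta=\infty$ is allowed.

## 2 Bit Complexity of FL with Heterogeneous Silo Data

### 2.1 Upper Bounds via Rounded Accelerated Noisy Gradients

Let

$$\alpha_{\rm priv}:=LD\,\frac{\sqrt{d\ln(1/\delta_0)}}{\epsilon_0n\sqrt N}$$

be the ISRL-DP rate for ERM found by Lowy and Razaviyayn (2023). Our benchmark is their accelerated algorithm with each message randomly rounded to a grid.

**Proposition 2.1.** *Let $\epsilon_0\le8\ln(1/\delta_0)$ and $C\alpha_{\rm priv}\le\alpha\le LD$. There is an $(\epsilon_0,\delta_0)$-ISRL-DP protocol with excess empirical risk at most $\alpha$ and cost*

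$$O\Big(Nd\,\Big\lceil\min\Big\{\frac{LD}{\alpha},\sqrt{\frac{\beta D^2}{\alpha}}\Big\}\Big\rceil\log\frac{2LD}{\alpha}\Big).$$

This is a routine consequence of known results; Appendix B gives the details. The same rounding applies to the multi-stage algorithm for strongly convex losses, and to the population-risk algorithm of Gao et al. (2024), with further logarithmic factors.

### 2.2 Lower Bounds

**Theorem 2.2 (Main result).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $n\ge1$, and let $\mathcal W$ be a Euclidean ball of diameter $D$. Define $\Lambda$ as follows.*

1. *For convex losses,*
$$\Lambda:=\min\Big\{\frac{LD}{\alpha},\ \sqrt{\frac{\beta D^2}{\alpha}},\ d^{1/64}\Big\}.$$
2. *For $\mu$-strongly convex losses with $\mu D\le L$ and $\alpha\le c\mu D^2$,*
$$\Lambda:=\min\Big\{\frac{L}{\sqrt{\mu\alpha}},\ \sqrt{\frac\beta\mu},\ d^{1/64}\Big\}.$$

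*If $\Lambda\ge C$, there is a loss in the corresponding class, satisfying Assumption 1.3, for which every protocol with excess risk at most $\alpha$ on all inputs has cost at least $c\,d\,\Lambda$. This holds for both empirical and population risk, whether or not the protocol is private.*

The answer $\hat w$ can be written with $O(d\log(LD/\alpha))$ bits, so counting possible answers cannot prove the theorem. We argue as follows.

The two sides hold random half-dimensional projections $P$ and $Q$. Put $\theta\asymp1/\Lambda$ and

$$G=(P+Q+\theta^2I)^{-1},\qquad S=(2I-P-Q+\theta^2I)^{-1}.$$

The matrix $G$ is large where the kernels of $P$ and $Q$ nearly meet, and $S$ is large where their ranges nearly meet. Both traces are of order $d/\theta$, and most of each trace comes from $O(\theta d)$ directions.

An optimization protocol can approximately apply $S$ to a public vector. After $O(\theta d)$ runs, the transcript therefore names a small subspace that carries almost all of $\operatorname{tr}S$. We show that no transcript shorter than $cd^2$ bits can do this, where $c$ does not depend on $\theta$. Hence one run costs $\Omega(d/\theta)$.

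Given a transcript, $P$ and $Q$ are independent and have high entropy, but their laws are otherwise arbitrary. Concentration of measure controls their joint spectrum at scale $\theta$ only for transcripts of length $\mathrm{poly}(\theta)\,d^2$, which is too short to be useful.

We instead reveal a few samples from $\mathcal N(0,G)$. We prove that this makes the next sample nearly Gaussian, and that $P$ and $Q$ can be kept nearly independent given that sample. Together these facts give

$$\mathbb E[G\mid P]\approx(P+\omega)^{-1}$$

for one deterministic matrix $\omega$. A sharp entropy inequality then shows that $\omega\approx\frac12(\mathbb EG)^{-1}$. This forces $\mathbb ES$ to be at least $c/\theta$ in a constant fraction of all directions, so no small subspace carries its trace. Appendix C has the full proof.

## 3 The Communication Cost of Heterogeneity under ISRL-DP

Let $\alpha_{\rm pop}:=LD/\sqrt{Nn}+\alpha_{\rm priv}$. Up to logarithms, this is the population rate for both i.i.d. and heterogeneous silos (Lowy and Razaviyayn, 2023; Gao et al., 2024).

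**Corollary 3.1.** *Let $N=O(1)$, $\epsilon_0\le1$, $n\ge 2$ and $\delta_0\le1/n^2$, and consider $L$-Lipschitz convex losses. Let $C_0$ be a sufficiently large constant, and suppose the target $\alpha$ below satisfies $C\le LD/\alpha\le d^{1/64}$.*

1. *(ERM) For $\alpha=C_0\alpha_{\rm priv}$, the least cost of an ISRL-DP protocol with excess empirical risk $\alpha$ is*
$$\widetilde\Theta\big(\epsilon_0n\sqrt{d/\ln(1/\delta_0)}\big).$$
2. *(Population risk) For $\alpha=C_0\alpha_{\rm pop}$, i.i.d. silos can reach excess risk $\alpha$ under ISRL-DP with $O(d\log(LD/\alpha))$ bits. Heterogeneous silos need $\Omega(d\cdot LD/\alpha)$ bits.*

*Proof.* Part 1 and the lower bound in part 2 follow from Proposition 2.1 and Theorem 2.2. For i.i.d. data, silo 1 runs the optimal central DP algorithm of Bassily et al. (2019) on its own records. It then sends the nearest point of an $\alpha/(2L)$-net of $\mathcal W$. Ignoring the other silos costs a factor $\sqrt N=O(1)$ in risk. ∎

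## 4 Concluding Remarks and Open Questions

For a fixed number of heterogeneous silos in high dimension, no compression, sketching or local computation improves on accelerated gradient exchange by more than logarithmic factors in the worst case.

Two gaps remain. First, the dimension requirement $d\ge\Lambda^{64}$ is severe, and we have not optimized the exponent. Reducing it to $d\gtrsim\Lambda$ would show that the roughly $d^2$ bits used by cutting-plane methods are necessary. We do not prove this. Second, Proposition 2.1 has a factor $N$ that Theorem 2.2 lacks, so the optimal dependence on $N$ is open.

# Appendix

## A Thorough Discussion of Related Work

**Bit complexity of optimization:** Tsitsiklis and Luo (1987) introduced the two-party problem. Up to logarithms, their lower bound is linear in $d$ and their general upper bound is quadratic. Korhonen and Alistarh (2021) proved randomized $N$-party lower bounds of order $Nd$ times a logarithm.

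Vempala et al. (2020) and Ghadiri et al. (2024) obtain lower bounds quadratic in $d$ for exact or very high precision linear systems and linear programs. These do not give a bound at inverse-polynomial excess risk. Quadratic bounds are also known for one round (Arjevani and Shamir, 2015) and for one streaming pass (Dagan et al., 2019).

**Restricted algorithms:** Arjevani and Shamir (2015) and Woodworth et al. (2020) prove round lower bounds under structural restrictions on the iterates. Woodworth and Srebro (2016) treat gradient and proximal oracles. Arjevani and Shamir left general multi-round algorithms open. Theorem 2.2 applies to these. In particular, two silos that send $\widetilde O(d)$ bits per round need $\widetilde\Omega(\Lambda)$ rounds.

**DP federated learning:** Gao et al. (2024) compare their algorithm with a lower bound for zero-respecting methods, and list a rigorous ISRL-DP communication lower bound as future work. Dagan and Feldman (2020) prove lower bounds for non-interactive protocols. Salgia et al. (2025) study the bits needed by many i.i.d. clients and report a quadratic dependence on $d$. Our obstruction is a different one: it appears with two silos, and by Corollary 3.1 it disappears when their data is i.i.d.

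**Techniques:** Random subspaces and small eigenvalues were used as hard instances by Dagan et al. (2019) and Braverman et al. (2020). Subordination for free variables is due to Voiculescu (1993) and Biane (1998). Lemma C.2 is a standard calculation in the style of Pastur and Vasilchuk (2000).

Lemma C.3 combines pinning (Montanari, 2008; Raghavendra and Tan, 2012) with the classical characterization of Gaussians by independence and rotation invariance. Passing to the minimizer of an entropy-penalized functional is reminiscent of Gowers et al. (2025). The reduction uses the randomized range finder of Halko et al. (2011) and the usual corruption argument from communication complexity.

## B Proof of Proposition 2.1

Put $\beta'=\min\{\beta,L^2/\alpha\}$. If $\beta'<\beta$, replace $f$ by its $\beta'$-Moreau envelope. The envelope is convex, $2L$-Lipschitz, $\beta'$-smooth, and within $\alpha/2$ of $f$. Set

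$$R=\big\lceil\sqrt{\beta'D^2/\alpha}\big\rceil,\qquad s^2=\frac{128RL^2\ln(1/\delta_0)}{\epsilon_0^2n^2},\qquad a^2=s^2+\frac{\alpha^2}{dD^2}.$$

In each of $R$ rounds, every silo adds $\mathcal N(0,s^2I)$ to its full-batch gradient. It rounds the result without bias to $a\mathbb Z^d$ and sends the integer coordinates in an Elias code. The server runs the accelerated method of Lan (2012) on the averages.

**Privacy:** Each gradient has sensitivity at most $4L/n$. The transcript is therefore $\epsilon_0^2/(16\ln(1/\delta_0))$-zCDP, which implies $(\epsilon_0,\delta_0)$-DP (Bun and Steinke, 2016).

**Excess risk:** With unbiased gradients of variance $V^2$, Lan's method has error $O(\beta'D^2/R^2+VD/\sqrt R)$. Here $V^2\le2da^2/N$, so the error is $O(\alpha+\alpha_{\rm priv})$. Rescale $\alpha$ by a constant.

**Cost:** The transmitted integers have average second moment at most $4L^2D^2/\alpha^2+2$. By Jensen's inequality, each message has expected length $O(d\log(2LD/\alpha))$. ∎

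## C Proof of Theorem 2.2

### C.1 The hard problem and a precise statement

Let $d=2m$, $\theta\in(0,1)$ and $\lambda=\theta^2$. Let $\sigma$ be the uniform law on rank-$m$ orthogonal projections of $\mathbb R^d$, and write $\sigma^2=\sigma\otimes\sigma$. For two such projections, let

$$G=(P+Q+\lambda I)^{-1},\qquad S=(2I-P-Q+\lambda I)^{-1}.$$

Both lie between $I/3$ and $I/\lambda$, and they have the same law under $\sigma^2$.

Let $H(t)=t^2/2$ for $0\le t\le\theta$, and $H(t)=\theta t-\theta^2/2$ for $t>\theta$. The function $\ell_P(w)=H(\|(I-P)w\|)$ is convex, $\theta$-Lipschitz and $1$-smooth. Define

$$F_{P,Q,b}(w)=\ell_P(w)+\ell_Q(w)+\tfrac\lambda2\|w\|^2-\langle b,w\rangle.$$

**Theorem C.1 (Two-party version of Theorem 2.2).** *There are absolute constants $c_1,c_2,\theta_0>0$ such that the following holds for $\theta\le\theta_0$ and even $d\ge\theta^{-64}$. Alice holds $P$, Bob holds $Q$, and $b$ is public. Fix a domain containing the unit ball. Any protocol that minimizes $F_{P,Q,b}$ over this domain to expected error $c_1\theta^2$, for all $P,Q$ and all $\|b\|\le\theta$, has cost at least $c_2d/\theta$.*

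*Proof of Theorem 2.2 from Theorem C.1.* Center $\mathcal W$ at the origin. Split the silos into groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Every record in group 1 equals $(P,b,N/N_1)$, and every record in group 2 equals $(Q,b,N/N_2)$. Empirical and population risk then coincide. For $s>0$, $\rho\le D/2$ and $a\in[0,3]$, put

$$f(w,(P,b,a))=s\rho^2\Big[a\,\ell_P(w/\rho)+\tfrac\lambda2\|w/\rho\|^2-\langle b,w/\rho\rangle\Big].$$

Then $F(w)=s\rho^2F_{P,Q,b}(w/\rho)$. The loss is $4s$-smooth, $s\theta^2$-strongly convex, and $(4s\rho\theta+s\theta^2D/2)$-Lipschitz on $\mathcal W$. Take $\theta=C'/\Lambda$ for a large constant $C'$.

- In case 1, take $\rho=D/2$ and $s=\alpha/(c_1\rho^2\theta^2)$.
- In case 2, take $s=\mu/\theta^2$ and $\rho^2=\alpha/(c_1\mu)$.

In both cases $f$ lies in the required class and $\alpha=c_1s\rho^2\theta^2$. Alice and Bob simulate the two groups, so Theorem C.1 applies. If $d$ is odd, let the last coordinate enter only the regularizer. ∎

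### C.2 Preliminaries

We use four standard facts.

**(F1)** If $\varphi(P,Q)$ is $l$-Lipschitz in Frobenius norm, then $\log\mathbb E_{\sigma^2}e^{t(\varphi-\mathbb E\varphi)}\le Ct^2l^2/d$ for all real $t$ (Meckes, 2019, Chapter 5). Hence $\varphi$ has subgaussian tails with variance proxy $Cl^2/d$, and for every law $\pi$,

$$|\mathbb E_\pi\varphi-\mathbb E_{\sigma^2}\varphi|\le Cl\sqrt{\mathrm{KL}(\pi\|\sigma^2)/d}.$$

The same holds for functions of a single projection.

**(F2)** Let $\Sigma\succ0$, and let $\sigma_\Sigma$ be the law of $P$ under which $\Sigma^{-1/2}\ker P$ is uniform. If $J$ is a $d\times m$ orthonormal basis of $\ker P$, then (Chikuse, 1990)

$$\frac{d\sigma_\Sigma}{d\sigma}(P)=(\det\Sigma)^{-m/2}\det(J^\top\Sigma^{-1}J)^{-m}.$$

**(F3)** The Donsker–Varadhan inequality states that $\mathbb E_p\varphi\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^\varphi$. It implies

$$p(E)\le\frac{\mathrm{KL}(p\|q)+\log2}{\log(1/q(E))},\qquad\|\mathbb E_py-a\|^2\le2\|\Sigma\|\,\mathrm{KL}(p\,\|\,\mathcal N(a,\Sigma)).$$

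**(F4)** If $X\succ0$ and $U$ has full column rank, then $U(U^\top XU)^{-1}U^\top\preceq X^{-1}$.

**Lemma C.2 (Spectrum under $\sigma^2$).** *Let $d\ge\lambda^{-3}$, with $\lambda$ sufficiently small. For every $t\ge\lambda$,*

$$\mathbb E\operatorname{tr}(P+Q+tI)^{-1}\le\tfrac34\,d/\sqrt t.$$

*Moreover, $\mathbb E\log\det G\ge(\log2-C\theta)d$.*

*Proof.* Write $G_t=(P+Q+tI)^{-1}$ and $g(t)=\mathbb E\operatorname{tr}G_t/d$. Rotation invariance of $Q$ gives $\mathbb E[PG_t(XQ-QX)G_t]=0$ for each antisymmetric $X$. Take $X=e_ie_j^\top-e_je_i^\top$, read off entry $(i,j)$, and sum over $i,j$. This gives

$$\mathbb E\big[\operatorname{tr}(PG_t)\operatorname{tr}(QG_t)-\operatorname{tr}(PG_tQ)\operatorname{tr}G_t\big]=\mathbb E\big[\langle PG_t,QG_t\rangle-\langle PG_tQ,G_t\rangle\big]=O(d/t^2).$$

By (F1), each trace has variance $O((t^{-1}+t^{-2})^2)=O(d/t^2)$. So the expectations on the left factor, up to the same error.

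By symmetry, $\mathbb E\operatorname{tr}(PG_t)=\mathbb E\operatorname{tr}(QG_t)=d(1-tg)/2$. Also $\operatorname{tr}(PG_tQ)=m-(1+t)\operatorname{tr}(PG_t)$. Substituting,

$$t(2+t)\,g(t)^2=1+O\big(1/(dt^2)\big).$$

This proves the first claim. Integrating $g$ from $\lambda$ to a limit that tends to infinity gives

$$\tfrac1d\,\mathbb E\log\det G^{-1}=\log\frac{1+\lambda+\sqrt{\lambda(2+\lambda)}}2+O(\lambda^{-3/2}/d),$$

which proves the second. ∎

### C.3 Step 1: A few samples make a Gaussian mixture nearly Gaussian

The number of samples in the next lemma does not depend on the dimension.

**Lemma C.3.** *Let $\Sigma$ be a random $p\times p$ matrix with $I\preceq\Sigma\preceq\kappa I$, where $\kappa\ge3$. Given $\Sigma$, let $z_1,z_2,\dots$ be i.i.d. $\mathcal N(0,\Sigma)$. Put $\Sigma_j=\mathbb E[\Sigma\mid z_{\le j}]$. For every $\xi\in(0,1]$ there is a $j<j_0:=\lceil20\kappa^5\log\kappa/\xi^3\rceil$ with*

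$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_{j+1}\mid z_{\le j})\,\big\|\,\mathcal N(0,\Sigma_j)\big)\le\xi p.$$

*Proof.* Let $s=\lceil2\kappa^2/\xi\rceil$. The numbers $\iota_j=I(\Sigma;z_{j+1}\mid z_{\le j})$ are nonincreasing and lie in $[0,\frac p2\log\kappa]$.

Let $\tau_j$ be the expected relative entropy, given $z_{\le j}$, between the law of $(z_{j+1},\dots,z_{j+s})$ and the product of its marginals. By the chain rule, $\tau_j=\sum_{l=0}^{s-1}(\iota_j-\iota_{j+l})$. Hence $\sum_j\tau_j\le s^2p\log\kappa/4$.

The martingale increments $\Delta_j=\mathbb E\|\Sigma_{j+1}-\Sigma_j\|_F^2$ sum to at most $\kappa^2p$. So some $j<j_0$ satisfies

$$3\kappa\tau_j+\Delta_j\le\xi p/2.\tag{2}$$

From now on, all laws are conditional on $z_{\le j}$, and $\mathbb E$ also averages over $z_{\le j}$. Put $y_l=z_{j+l}$ and $\bar y=s^{-1/2}\sum_{l=1}^sy_l$. Then $\bar y$ has the same law as $y_1$.

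Given $y=(y_1,\dots,y_s)$, draw $\Sigma'_l\sim\mathrm{Law}(\Sigma\mid y_l)$ independently for each $l$. The pairs $(y_l,\Sigma'_l)$ have the same relative entropy from independence as the $y_l$. Each pair is distributed as $(y_1,\Sigma)$. By the chain rule,

$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(y\mid\Sigma')\,\Big\|\,\bigotimes_l\mathcal N(0,\Sigma'_l)\Big)\le\tau_j.$$

Let $\widehat\Sigma=\frac1s\sum_l\Sigma'_l$. Data processing gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\bar y\mid\Sigma')\,\|\,\mathcal N(0,\widehat\Sigma)\big)\le\tau_j.\tag{3}$$

For $l\ne l'$, conditioning on $y$ and applying Cauchy–Schwarz gives $\mathbb E\langle\Sigma'_l-\Sigma_j,\Sigma'_{l'}-\Sigma_j\rangle\le\Delta_j$. Therefore $E:=\widehat\Sigma-\Sigma_j$ satisfies

$$\mathbb E\|E\|_F^2\le\kappa^2p/s+\Delta_j.\tag{4}$$

Let $q=\mathcal N(0,\widehat\Sigma)$, $\gamma=\mathcal N(0,\Sigma_j)$ and $t=1/(2\kappa)$. Let $u_i\in[1/\kappa,\kappa]$ be the eigenvalues of $\Sigma_j^{-1}\widehat\Sigma$. Then

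$$\frac1t\log\mathbb E_q\Big(\frac q\gamma\Big)^t=-\frac12\sum_i\Big[\log u_i+\frac{\log(1-t(u_i-1))}t\Big]\le\frac12\sum_i\Big[\frac{(u_i-1)^2}{u_i}+(u_i-1)^2\Big].$$

The two sums on the right equal $\operatorname{tr}(\Sigma_j^{-1}E\widehat\Sigma^{-1}E)$ and $\operatorname{tr}(\Sigma_j^{-1}E\Sigma_j^{-1}E)$. Each is at most $\|E\|_F^2$. By (F3), every law $q'$ satisfies

$$\mathrm{KL}(q'\|\gamma)\le(1+1/t)\,\mathrm{KL}(q'\|q)+\|E\|_F^2.$$

Apply this to $q'=\mathrm{Law}(\bar y\mid\Sigma')$ and use convexity of relative entropy. By (2)–(4), the quantity in the lemma is at most $3\kappa\tau_j+\kappa^2p/s+\Delta_j\le\xi p$. ∎

### C.4 Step 2: A large rectangle cannot locate the large directions of $S$

A *rectangle* is a measurable product set $\mathcal A\times\mathcal B$ of pairs $(P,Q)$.

**Theorem C.4.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for all sufficiently small $\theta$ and all even $d\ge\theta^{-64}$. Let $\mathcal R$ be a rectangle with $\sigma^2(\mathcal R)\ge e^{-c_0d^2}$. Let $\Pi$ be a fixed orthogonal projection of rank at most $d/10$. Let $\mathcal E$ be the set of pairs with*

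$$\operatorname{tr}G\le d/\theta,\qquad\log\det G\ge(\log2-c_0)d,\qquad\operatorname{tr}((I-\Pi)S)\le c_0d/\theta.$$

*Then $\sigma^2(\mathcal E^c\mid\mathcal R)>\exp(-\theta^{-54}d)$.*

*Proof.* Suppose the conclusion fails. Below, $C$ does not depend on $c_0$, and $\theta$ is small in terms of $c_0$.

**(a) Passing to a regular law.** Write $\sigma^2(\cdot\mid\mathcal R)=\nu_1^0\otimes\nu_2^0$. Put $\varphi(P,Q)=\log\det G^{-1}$ and $\eta=\theta^{51}$. Choose laws $\nu_1,\nu_2$ that minimize

$$\mathbb E_{\nu_1\otimes\nu_2}\varphi+\eta\big[\mathrm{KL}(\nu_1\|\nu_1^0)+\mathrm{KL}(\nu_2\|\nu_2^0)\big]\tag{5}$$

to within $\eta$. The range of $\varphi$ has length at most $d\log(3/\lambda)$. So the bracket in (5) is at most $\theta^{-52}d$. By (F3),

$$(\nu_1\otimes\nu_2)(\mathcal E^c)\le2\lambda.$$

Draw $(P,Q)\sim\nu_1\otimes\nu_2$. A *sample* is a pair $z=(x,v)$, where

$$x\sim\mathcal N(0,G),\qquad v=Qx+\zeta,$$

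and $\zeta\sim\mathcal N(0,I)$ is independent. Given $(P,Q)$, a sample is centered Gaussian with covariance between $I/9$ and $3I/\lambda$. Put $\kappa=27/\lambda$. Then $k$ conditionally independent samples carry at most $kd\log\kappa$ nats about $(P,Q)$.

Let $Z$ consist of $k\le\theta^{-23}$ samples, possibly with the last $v$ omitted. We claim that

$$I(P;Q\mid Z)\le c_0\lambda^2d.\tag{6}$$

The likelihood of $Z$ has the form $a_Z(P)\,b_Z(Q)\,e^{k\varphi(P,Q)/2}$, with continuous positive factors. Let $\pi_Z$ be the posterior, and let $\pi_Z^\otimes$ be the product of its marginals. In the sum of the two relative entropies between these laws, every term depending on only one of $P,Q$ cancels. Thus

$$\mathrm{KL}(\pi_Z\|\pi_Z^\otimes)+\mathrm{KL}(\pi_Z^\otimes\|\pi_Z)=\tfrac k2\big(\mathbb E_{\pi_Z}\varphi-\mathbb E_{\pi_Z^\otimes}\varphi\big).$$

Each $\pi_Z^\otimes$ is a competitor in (5). Averaged over $Z$, its bracket exceeds that of $(\nu_1,\nu_2)$ by exactly $I(P;Z)+I(Q;Z)$. Also, $\mathbb E_{\pi_Z}\varphi$ averages to $\mathbb E_{\nu_1\otimes\nu_2}\varphi$. Near-minimality therefore gives

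$$I(P;Q\mid Z)\le\tfrac{k\eta}2\big(I(P;Z)+I(Q;Z)+1\big)\le2\theta^5d\log\kappa.$$

This proves (6).

Apply Lemma C.3 to the samples, rescaled by $3$, with $p=2d$ and $\xi=c_0\lambda^2/2$. Here $j_0=O(c_0^{-3}\theta^{-22}\log(1/\theta))\le\theta^{-23}$.

Let $\pi$ be the posterior of $(P,Q)$ given the first $j$ samples, and let $z=(x,v)$ be the next sample. On average over the first $j$ samples,

$$\mathbb E\,\mathrm{KL}(\pi\|\sigma^2)\le c_0d^2+\theta^{-52}d+jd\log\kappa\le2c_0d^2.$$

Apply Markov's inequality to the five nonnegative quantities below. We can fix the first $j$ samples so that, under $\pi$,

$$\mathrm{KL}(\pi\|\sigma^2)\le12c_0d^2,\qquad\pi(\mathcal E^c)\le12\lambda,\tag{7}$$

$$\max\big\{I(P;Q),\ I(P;Q\mid x),\ \mathrm{KL}(\mathrm{Law}(z)\|\gamma)\big\}\le6c_0\lambda^2d.\tag{8}$$

Here $\gamma$ is the centered Gaussian with the covariance of $z$.

From now on, expectations are under $\pi$ unless indicated. Put $\bar G=\mathbb EG$, $G_P=\mathbb E[G\mid P]$ and $G_Q=\mathbb E[G\mid Q]$. By (7) and the definition of $\mathcal E$,

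$$\operatorname{tr}\bar G\le2d/\theta,\qquad\mathbb E\log\det G\ge(\log2-2c_0)d,\qquad\mathbb E\operatorname{tr}((I-\Pi)S)\le2c_0d/\theta.\tag{9}$$

**(b) Subordination.** Define

$$\omega_P=G_P^{-1}-P,\qquad\omega=\mathbb E\,\omega_P.$$

Since $G\preceq(P+\lambda I)^{-1}$, we have $\omega_P\succeq\lambda I$. We show that $\omega_P$ is nearly constant.

Under $\gamma$, the law of $v$ given $x$ is $\mathcal N(\Xi x,\Sigma_v)$ for some fixed matrix $\Xi$. Moreover, $\Sigma_v\preceq I+\mathbb E[QGQ]\preceq2I$. The chain rule and (8) give

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v\mid x,P)\,\|\,\mathcal N(\Xi x,\Sigma_v)\big)\le\mathrm{KL}(\mathrm{Law}(z)\|\gamma)+I(P;v\mid x)\le12c_0\lambda^2d,$$

where we used $I(P;v\mid x)\le I(P;Q\mid x)$. By (F3), the error $e=\mathbb E[Qx\mid x,P]-\Xi x$ satisfies $\mathbb E\|e\|^2\le48c_0\lambda^2d$.

Since $QG=I-(P+\lambda I)G$,

$$\mathbb E[ex^\top\mid P]=I-(P+\lambda I+\Xi)G_P=(\omega_P-\lambda I-\Xi)\,G_P.$$

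Given $P$, the coordinates of $G_P^{-1/2}x$ are orthonormal in $L^2$. Bessel's inequality yields

$$\|(\omega_P-\lambda I-\Xi)G_P^{1/2}\|_F^2\le\mathbb E[\|e\|^2\mid P].$$

Now $G_P\succeq I/3$, and the mean is the best constant approximation in $L^2$. So

$$\mathbb E\|\omega_P-\omega\|_F^2\le Cc_0\lambda^2d.\tag{10}$$

Put $W_P=\bar G^{1/2}\omega_P\bar G^{1/2}$ and $W=\mathbb EW_P$. Since $\|\bar G\|\le1/\lambda$,

$$\mathbb E\|W_P-W\|_F^2\le Cc_0d.\tag{11}$$

**(c) An entropy inequality and its near-equality case.** The chain rule gives $I(x;P,Q)\ge I(x;P)+I(x;Q)-I(P;Q)$. Equivalently,

$$h(x\mid P,Q)\le h(x\mid P)+h(x\mid Q)-h(x)+I(P;Q).$$

Bound $h(x\mid P)$ and $h(x\mid Q)$ by the corresponding Gaussian entropies. By (8), $h(x)\ge\frac12\log\det(2\pi e\bar G)-Cc_0d$, where $2\pi e$ is the usual numerical constant. Therefore

$$\mathbb E\log\det G\le\mathbb E\log\det G_P+\mathbb E\log\det G_Q-\log\det\bar G+Cc_0d.\tag{12}$$

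Let $J$ be an orthonormal basis of $\ker P$, and set

$$\tilde J=\bar G^{-1/2}J\,(J^\top\bar G^{-1}J)^{-1/2},\qquad\tilde P=\tilde J\tilde J^\top,\qquad T=\tilde J^\top W_P\tilde J.$$

Thus $\tilde P$ is the projection onto $\bar G^{-1/2}\ker P$. Since $J^\top\omega_PJ=J^\top G_P^{-1}J$, (F4) gives

$$\mathbb E\operatorname{tr}T^{-1}=\mathbb E\operatorname{tr}\big[\bar G^{-1}J(J^\top G_P^{-1}J)^{-1}J^\top\big]\le\mathbb E\operatorname{tr}(\bar G^{-1}G_P)=2m.\tag{13}$$

In $P+\omega_P$, the Schur complement of the $\ker P$ block is at least the identity. Hence

$$\det G_P^{-1}\ge\det(J^\top\omega_PJ)=\det T\cdot\det(J^\top\bar G^{-1}J).$$

By (F2), this can be written as

$$\log\det G_P-\tfrac12\log\det\bar G\le-\log\det T+\frac1m\log\frac{d\sigma_{\bar G}}{d\sigma}(P).\tag{14}$$

Let $\psi(u)=u-1-\log u\ge0$. Let $t_i$ be the eigenvalues of $T$, and put $\Psi=\sum_i\psi(1/(2t_i))$. Then

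$$-\log\det T=m\log2+\tfrac12\operatorname{tr}T^{-1}-m-\Psi.$$

The logarithm of the density in (14) has expectation $\mathrm{KL}(\mathrm{Law}(P)\|\sigma)-\mathrm{KL}(\mathrm{Law}(\tilde P)\|\sigma)$. Using (13), we obtain

$$\mathbb E\log\det G_P-\tfrac12\log\det\bar G\le m\log2-\mathbb E\Psi+\frac{\mathrm{KL}(\mathrm{Law}(P)\|\sigma)-\mathrm{KL}(\mathrm{Law}(\tilde P)\|\sigma)}m.$$

The same inequality holds for $Q$. Add the two, and compare with (7), (9) and (12). The terms $d\log2$ cancel, leaving

$$\mathbb E\Psi\le Cc_0d,\qquad\mathrm{KL}(\mathrm{Law}(\tilde P)\|\sigma)\le Cc_0d^2.\tag{15}$$

**(d) $W$ is close to $I/2$.** We first remove the large eigenvalues of $W$. Let $Y$ be its spectral projection onto $(2,\infty)$. Then

$$\mathbb E\|G_P^{1/2}\omega\bar G^{1/2}Y\|_F^2=\|WY\|_F^2.$$

On the other hand, $G_P\preceq\omega_P^{-1}$ gives

$$\mathbb E\|G_P^{1/2}\omega_P\bar G^{1/2}Y\|_F^2\le\operatorname{tr}(WY)\le\tfrac12\|WY\|_F^2.$$

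By (10), the two random matrices on the left differ by at most $Cc_0d$ in mean squared Frobenius norm. The triangle inequality in $L^2$ then gives $\|WY\|_F^2\le Cc_0d$.

Put $W'=W(I-Y)$ and $X=W'-I/2$, so that $\|X\|\le3/2$. Let $w_i\in[0,2]$ be the eigenvalues of $\tilde J^\top W'\tilde J$, listed in the same order as the $t_i$. By (11), the bound on $WY$, and the Hoffman–Wielandt inequality, $\mathbb E\sum_i(w_i-t_i)^2\le Cc_0d$.

For $w\in[0,2]$ and $t>0$, we have $(w-\frac12)^2\le C[(w-t)^2+\psi(1/(2t))]$. Thus (15) gives

$$\mathbb E\|\tilde PX\tilde P\|_F^2=\mathbb E\sum_i(w_i-\tfrac12)^2\le Cc_0d.\tag{16}$$

For comparison, let $P'\sim\sigma$ and $O=2P'-I$. The matrix $O$ is symmetric and traceless, and its law is rotation invariant. So $\mathbb EO=0$, and for some $a>0$,

$$\mathbb E\,O_{ij}O_{kl}=a\big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\tfrac2d\delta_{ij}\delta_{kl}\big).$$

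It follows that

$$\mathbb E_\sigma\|P'XP'\|_F^2=\tfrac14\Big[\|X\|_F^2+a(\operatorname{tr}X)^2+a\big(1-\tfrac2d\big)\|X\|_F^2\Big]\ge\tfrac14\|X\|_F^2.$$

The map $P'\mapsto\|P'XP'\|_F^2$ is $C\sqrt d$-Lipschitz. By (F1) and (15), its means under $\sigma$ and under $\mathrm{Law}(\tilde P)$ differ by at most $C\sqrt{c_0}\,d$. With (16), this gives $\|X\|_F^2\le C\sqrt{c_0}\,d$. Using (11) and the bound on $WY$ once more,

$$\mathbb E\|W_P-I/2\|_F^2\le C\sqrt{c_0}\,d.\tag{17}$$

**(e) The contradiction.** Let $c_0$ be small. By (17), with probability at least $1/2$, at most $d/20$ eigenvalues of $W_P$ are below $1/4$. By (9), at most $d/20$ eigenvalues of $\bar G$ exceed $40/\theta$. On that event,

$$\omega_P^{-1}=\bar G^{1/2}W_P^{-1}\bar G^{1/2}\preceq\frac{160}\theta I+E,\qquad\operatorname{rank}E\le d/10.$$

Let $K$ be an orthonormal basis of the range of $P$. The Woodbury identity gives

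$$P-PG_PP=K(I+K^\top\omega_P^{-1}K)^{-1}K^\top.$$

This matrix is always positive semidefinite. On the event above, it has at least $m-d/10=0.4d$ eigenvalues of size at least $\theta/161$. Since $\operatorname{rank}\Pi\le0.1d$,

$$\mathbb E\operatorname{tr}\big[(I-\Pi)(P-PGP)\big]=\mathbb E\operatorname{tr}\big[(I-\Pi)(P-PG_PP)\big]\ge\frac12\cdot0.3d\cdot\frac\theta{161}\ge\frac{\theta d}{1100}.\tag{18}$$

However, $(Q+\lambda I)^{-1}\succeq(I-Q)/\lambda$ and $K^\top(I-P)K=0$. So the Woodbury identity and (F4) give

$$P-PGP=K\big(I+K^\top(Q+\lambda I)^{-1}K\big)^{-1}K^\top\preceq\lambda K(K^\top S^{-1}K)^{-1}K^\top\preceq\lambda S.$$

By (9), the left side of (18) is at most $2c_0\theta d$. This is a contradiction once $c_0<1/2200$. ∎

### C.5 Step 3: A cheap protocol would produce such a rectangle

*Proof of Theorem C.1.* Fix $c_0$ from Theorem C.4. We will choose a large constant $A$ and a small constant $c_1$ in terms of $c_0$, and then choose $\theta_0$. Let $B$ be the cost of the protocol.

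**Typical inputs.** Let $\mathcal T$ be the set of pairs $(P,Q)$ with

$$\max\{\operatorname{tr}G,\operatorname{tr}S\}\le\frac d\theta,\qquad|\operatorname{tr}S-\mathbb E_{\sigma^2}\operatorname{tr}S|\le\frac{c_0d}{8\theta},$$

$$\log\det G\ge(\log2-c_0)d,\qquad\operatorname{tr}(2I-P-Q+A^2\lambda I)^{-1}\le\frac d{A\theta}.$$

Each of these statistics is $C\sqrt d/\lambda^2$-Lipschitz. Lemma C.2 and (F1) give a constant $c'=c'(c_0,A)>0$ with

$$p_0:=\sigma^2(\mathcal T^c)\le Ce^{-c'\theta^6d^2}\le\tfrac18\exp(-\theta^{-54}d).\tag{19}$$

Put $k=\lceil2A\theta d\rceil$ and $r=4k$. On $\mathcal T$, the last condition shows that $2I-P-Q$ has at most $k$ eigenvalues in $[0,A^2\lambda]$. Each larger eigenvalue $u$ satisfies $1/(u+\lambda)\le2/(u+A^2\lambda)$. So, if $V$ holds the top $k$ eigenvectors of $S$,

$$\operatorname{tr}((I-VV^\top)S)\le2d/(A\theta).\tag{20}$$

**One run approximately applies $S$.** Fix $(P,Q)\in\mathcal T$, and write $\|w\|_*^2=w^\top S^{-1}w$. Draw a public $g\sim\mathcal N(0,I)$. Run the protocol with $b=\varrho g$, where $\varrho^2=\theta^3/(8d)$. If $\|b\|>\theta$, skip the run and output $0$.

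The set $\{\|w\|_*\le\theta\}$ lies in the unit ball, and on it

$$F_{P,Q,b}(w)=\tfrac12\|w\|_*^2-\langle b,w\rangle.$$

By Chebyshev's inequality, with probability at least $1-c_1$ we have both $\|b\|\le\theta$ and $g^\top Sg\le2d/\theta$. In that case $w^*=Sb$ satisfies $\|w^*\|_*\le\theta/2$, so it is the global minimizer.

By convexity, any $w$ with suboptimality below $\theta^2/8$ then has $\|w-w^*\|_*<\theta/2$. Its suboptimality is therefore exactly $\frac12\|w-w^*\|_*^2$.

Call the run *good* if the two conditions on $g$ hold and the output $\hat w$ has suboptimality below $\theta^2/8$. A run fails to be good with probability at most $9c_1$. For the analysis, put $u=\hat w/\varrho$ on a good run and $u=0$ otherwise. Since $\mathbb E(g^\top Sg)^2\le3(\operatorname{tr}S)^2$,

$$\mathbb E\|u-Sg\|_*^2\le\frac{2c_1\theta^2}{\varrho^2}+\sqrt{27c_1}\,\operatorname{tr}S\le C\sqrt{c_1}\,\frac d\theta.\tag{21}$$

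**The outputs of $r$ runs capture the trace.** Make $r$ independent runs. Let $U$ be an orthonormal basis of the span of the outputs, chosen as a function of the transcript. Put

$$\Gamma=\operatorname{tr}(U^\top S^{-1}U)^{-1}.$$

Let $\Pi'$ be the projection onto the range of $S^{-1/2}U$. Then $\Gamma=\operatorname{tr}(\Pi'S)$, so

$$\operatorname{tr}S-\Gamma=\|(I-\Pi')S^{1/2}\|_F^2.$$

Write $\Omega=[g_1,\dots,g_r]$ and $\Omega_1=V^\top\Omega$. Define $E$ by

$$S^{-1/2}[u_1,\dots,u_r]=S^{1/2}V\Omega_1+E.\tag{22}$$

By (20) and (21), $\mathbb E\|E\|_F^2\le Cr(A^{-1}+\sqrt{c_1})d/\theta$.

The matrix $\Omega_1$ is a $k\times4k$ standard Gaussian matrix. By the usual Gaussian bound, its smallest singular value is at least $\sqrt k/2=\sqrt r/4$ with probability at least $1-e^{-k/8}$.

The projection $I-\Pi'$ annihilates the left side of (22). Multiplying on the right by the pseudoinverse of $\Omega_1$ gives

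$$\|(I-\Pi')S^{1/2}V\|_F^2\le16\|E\|_F^2/r.$$

Add (20) and apply Markov's inequality. For $A$ large and $c_1$ small, with probability at least $0.85$ the runs use at most $20rB$ bits in total and

$$\operatorname{tr}S-\Gamma\le c_0d/(8\theta).\tag{23}$$

Abort if the runs would exceed $20rB$ bits.

**Extracting a rectangle.** After the runs, Alice sends $U^\top PU$ and Bob sends $U^\top QU$, each to within $c_0\lambda/32$ in operator norm. By a volumetric net bound, the whole transcript has at most

$$B'=20rB+Cr^2\log(1/\theta)$$

bits.

Say that a pair *succeeds* if it lies in $\mathcal T$, there is no abort, and (23) holds. Fix all public and private randomness so that the successful pairs have $\sigma^2$-measure at least $3/4$. The resulting deterministic protocol partitions the inputs into at most $2^{B'}$ rectangles.

Rectangles of measure below $2^{-B'-3}$ have total measure at most $1/8$. The same is true of rectangles with $\sigma^2(\mathcal T^c\mid\mathcal R)>8p_0$. So some rectangle $\mathcal R$ of neither kind contains a successful pair $(P,Q)$.

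The matrix $U$ is constant on $\mathcal R$. Put $\Pi=UU^\top$, which has rank at most $r\le d/10$.

Let $(P',Q')\in\mathcal R\cap\mathcal T$, with corresponding $S'$ and $\Gamma'$. The last two messages ensure that $U^\top S^{-1}U$ and $U^\top S'^{-1}U$ differ by at most $c_0\lambda/8$ in operator norm. Both matrices are at least $\lambda I$. Hence

$$\Gamma'\ge\frac{\Gamma}{1+c_0/8}\ge\Gamma-\frac{c_0d}{8\theta}.$$

Also, $\operatorname{tr}S'\le\operatorname{tr}S+c_0d/(4\theta)$, since both pairs lie in $\mathcal T$. By (F4) and (23),

$$\operatorname{tr}((I-\Pi)S')\le\operatorname{tr}S'-\Gamma'\le c_0d/\theta.$$

Thus $\mathcal R\cap\mathcal T\subset\mathcal E$. By (19), $\sigma^2(\mathcal E^c\mid\mathcal R)\le\exp(-\theta^{-54}d)$.

Theorem C.4 now forces $2^{-B'-3}\le\sigma^2(\mathcal R)<e^{-c_0d^2}$. Since $r\le12A\theta d$, the term $Cr^2\log(1/\theta)+3$ is at most $c_0d^2/2$ for small $\theta$. Therefore $20rB\ge c_0d^2/2$, and

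$$B\ge\frac{c_0}{480A}\cdot\frac d\theta.\qquad∎$$

**Remark C.5 (Quadratic losses).** The proof is unchanged if $H(t)=t^2/2$ for all $t$. So minimizing the sum of two convex quadratics with condition number $\kappa$, to a small constant relative accuracy, requires $\Omega(d\sqrt\kappa)$ bits whenever $C\le\kappa\le d^{1/32}$.
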